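# A VARIABLE METRIC METHOD WITH SMALL MEMORY AND POLYNOMIAL ORACLE COMPLEXITY FOR CONVEX PARTIALLY SEPARABLE NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a convex $L$-Lipschitz function of $n$ variables whose initial level set lies in a ball of radius $R$, and let $\ell=\log(nLR/\varepsilon)$. Only values and subgradients of $F$ itself are available, and memory means the number of bits kept between evaluations. If $F$ is partially separable with a known sparsity pattern $\mathcal P$, we show that a deterministic variable metric method reaches accuracy $\varepsilon$ with $O(n^6\ell)$ evaluations and $O(|\mathcal P|\ell)$ bits. The element functions need not be convex. If they are convex and have at most $k$ variables each, neither their number nor their supports need be known: $O(n^7\ell)$ evaluations and $O(kn\ell\log^4(n\ell))$ bits suffice. The second result also covers sums of maxima of such elements and submodular minimization.

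**Key words:** *nonsmooth convex optimization, partially separable functions, variable metric methods, limited memory, matrix completion, oracle complexity*

**Mathematics Subject Classification:** *65K05, 90C25, 90C60*

## 1 Introduction

Large nonsmooth objective functions are usually assembled from small pieces, for example as

$$F(x)=\sum_{i=1}^m f_i(x),\tag{1}$$

$$F(x)=\sum_{j}\max_{i\in \mathcal I_j}f_i(x),\tag{2}$$

where each element $f_i$ depends only on the variables in a small index set $S_i$. We assume that $F$ is convex and Lipschitz. An *evaluation* returns $F(x)$ and one subgradient of $F$ at $x$, with no information about individual elements.

Subgradient methods keep $O(n)$ numbers, but their worst-case number of evaluations grows like $\varepsilon^{-2}$. Cutting-plane methods depend logarithmically on $\varepsilon$, but keep about $n^2$ numbers; see [20] for a recent version. Woodworth and Srebro [22] asked whether the two advantages can be combined. For general convex functions, the optimal number of evaluations is unattainable at high accuracy with $n^{2-\gamma}$ bits, $\gamma>0$ [18], [6]. For the feasibility problem, deterministic methods with such memory need a power of $1/\varepsilon$ queries [3]. The recursive method of [4] divides the memory by $p$, at the price of an evaluation bound exponential in $p$.

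In practice, two kinds of variable metric methods avoid dense matrices. Limited-memory bundle methods [14] keep a few vectors. Lukšan and Vlček [17] combine small bundles with the partitioned updates of Griewank and Toint [10]. Their experiments suggest that a sparse matrix can retain the information needed for fast convergence, but their theory gives no rate.

When the elements are convex and can be queried separately, Dong et al. [8] obtain a nearly linear number of element queries. Their approach needs both assumptions. A convex partially separable function, however, need not have a decomposition into convex elements with the same supports [11].

We prove that both kinds of storage suffice for a number of evaluations polynomial in $n$ and logarithmic in $1/\varepsilon$. Under the boundedness conditions of Assumption 1, and with $\ell=\log(nLR/\varepsilon)$, the results are as follows.

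- *Sparse storage* (Theorem 3). Let $F$ be convex and of the form (1), with continuous elements and known supports. Let $\mathcal P$ be the union of the diagonal and the sets $S_i\times S_i$. Then $O(n^6\ell)$ evaluations and $O(|\mathcal P|\ell)$ bits suffice. For $|\mathcal P|=O(n)$ and small $\varepsilon$, this memory is optimal up to a constant factor.
- *Limited memory* (Theorem 4). Let $F$ have the form (1) or (2), with convex elements of at most $k$ variables. The supports may be unknown, and all pairs of variables may interact. Then $O(n^7\ell)$ evaluations suffice with $O(k\log^4(n\ell))$ stored vectors, each of $O(n\ell)$ bits.

Memory is counted as in [22], [18], that is, between evaluations. We know of no earlier bounds of this kind for these classes with this oracle.

The method works with an ellipsoid lying *inside* a level set. The mean of $F$ over its boundary, parametrized by the sphere, depends only on the entries of its matrix that belong to $\mathcal P$. We can therefore forget the other entries and reconstruct them by maximizing the determinant. The mean stays the same, and the volume does not decrease.

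Several ingredients are borrowed. Determinant maximization is used in sparse quasi-Newton methods for smooth problems [9], [23]. For Gaussian measures, the comparison (9) below is known from the theory of Hessian orders [1]. Our expansion step is an inner counterpart of shallow-cut rounding [13], and its formula resembles covariance adaptation [15]. The inner iteration is the relaxation method [19], and the limited-memory storage uses merge-and-reduce [2].

Section 2 states the method and Section 3 analyzes it. Section 4 gives explicit metrics and a faster randomized variant. Section 5 treats submodular functions and lists the limitations.

## 2 Description of the new method

A method *uses $b$ bits* if its state between evaluations is a string of $b$ bits. The next point and the output are functions of the state. The next state is a function of the state and the oracle's reply. The work needed to compute these functions is not counted. We take $n\ge2$ and scale the problem so that $L=R=1$.

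We write $\langle A,X\rangle=\operatorname{tr}(AX)$, denote the unit ball by $\mathcal B$, and denote principal submatrices by $X_S$. Let $\mathcal K$ be a closed convex cone of positive semidefinite matrices containing $I$. We say that $F$ is *of class $\mathcal K$* if it is a locally uniform limit of $C^2$ functions whose Hessians lie in $\mathcal K$ everywhere. Two cones are of main interest:

- $\mathcal K_{\mathcal P}$ consists of the positive semidefinite matrices vanishing outside $\mathcal P$.
- $\mathcal K_k$ consists of the sums of positive semidefinite matrices, each supported on at most $k$ indices. These are the matrices of factor width at most $k$ [5].

Write $X\sqsubseteq M$ if $\langle A,X\rangle\le\langle A,M\rangle$ for all $A\in\mathcal K$. For $\mathcal K_{\mathcal P}$, this relation involves only the entries in $\mathcal P$. For $\mathcal K_k$, it means that $X_S\preceq M_S$ whenever $|S|\le k$. For $M\succ0$, define

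$$X(M)=\arg\max\{\det X:\ X\succeq0,\ X\sqsubseteq M\},\qquad \Phi(M)=\log\det X(M).\tag{3}$$

The feasible set is convex and contains $M$. It is compact because $I\in\mathcal K$. Hence $X(M)$ exists, is unique, and is positive definite. Given $\omega\ge1$, we call $H\succ0$ *admissible* if

$$H\sqsubseteq M,\qquad X(M)\preceq\omega H.\tag{4}$$

The algorithm updates a point $x$, a matrix $M$, and bounds $\alpha,\beta$. It maintains the following property, where $F^*=\min F$: for some matrix $V$ with $q$ columns,

$$M=VV^T,\qquad F\le\alpha\ \text{ on }\ \mathcal Z=x+V[-1,1]^q,\qquad\beta\le F^*.\tag{5}$$

Neither $V$ nor the full matrix $M$ is stored. We keep only enough data to produce an admissible $H$.

Given a factorization $H=CC^T$, trial points are generated by the following procedure. Its arguments are a level $\lambda$ and, optionally, a unit vector $a$. Its constants are listed in Algorithm 1.

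**Procedure Search$(\lambda,a)$.** Set $w=0$ and repeat the following at most $N$ times.

1. If $a$ is present and $a^Tw<\sigma$, set $d=-a$.
2. Otherwise evaluate $F(z)$ and $g\in\partial F(z)$ at $z=x+Cw$. If $F(z)\le\lambda$, return $z$. If not, set $d=C^Tg$.
3. If $d=0$, report failure. Otherwise replace $w$ by $w-rd/\|d\|$, rounded with an error of norm at most $r^2/(4D)$.

If no point has been returned, report failure.

**Algorithm 1**

**Data:** An accuracy $\varepsilon\in(0,1]$ and a number $\omega\ge1$. Put

$$t=\sqrt{2\log(2n/\varepsilon)},\quad \kappa=2\min(\sqrt n,t),\quad r=\frac1{16\kappa},\quad \zeta=\frac{\varepsilon}{400n},$$

$$\sigma=100n\sqrt\omega,\qquad D=8\sigma\sqrt n,\qquad N=\lceil D^2/r^2\rceil.$$

**Step 0:** *Initiation.* Set $x=0$, $M=I/n$, $\alpha=F(0)+1$, $\beta=F(0)-1$.

**Step 1:** *Rounding.* Replace $x,M,\alpha,\beta$ by any $x',M',\alpha',\beta'$ such that

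$$\|x'-x\|\le\zeta,\quad 0\preceq M'-M\preceq(\zeta/n)^2I,\quad 2\zeta\le\alpha'-\alpha\le3\zeta,\quad 0\le\beta-\beta'\le\zeta.$$

**Step 2:** *Stopping test.* Set $\delta=\alpha-\beta$. If $\delta\le\varepsilon$, output $x$.

**Step 3:** *Metric.* Determine an admissible matrix $H=CC^T$.

**Step 4:** *Descent.* Run Search$(\alpha-\delta/8)$ without a vector $a$. If it returns $z$, replace $x,M,\alpha$ by $(x+z)/2$, $M/4$, $\alpha-\delta/16$, and go to Step 1.

**Step 5:** *Expansion.* Run Search$(\alpha+\delta/8,a)$ for $a=\pm e_1,\dots,\pm e_n$. As soon as a point $z$ is returned, set $s=z-x$ and

$$x^+=x+\frac{s}{2n},\qquad M^+=\Big(1-\frac1n\Big)^2M+\frac{ss^T}{4n^2}.\tag{6}$$

Then replace $x,M,\alpha$ by $x^+$, $M^+$, $\alpha+\delta/(8n)$, and go to Step 1.

**Step 6:** *Bound update.* If all searches failed, set $\beta=\alpha-\delta/2$ and go to Step 1.

## 3 Properties of the new method

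**Assumption 1** The function $F:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, $|F(0)|\le LR$, and $\{x:F(x)\le F(0)+\varepsilon\}\subset R\mathcal B$. The numbers $L$ and $R$ are known.

**Remark 1** The assumption implies $\varepsilon\le LR$. Suppose that, instead of a bound on the level set, we know a bound $R_0\ge\varepsilon/L$ on the norm of a minimizer. We can then add $\varepsilon\|x\|_1/(\sqrt nR_0)$ to $F$. This preserves the classes $\mathcal K_{\mathcal P}$ and $\mathcal K_k$, at most doubles the final error, and changes $\ell$ by a constant factor.

**Lemma 1**

*(a) A convex function (1) with continuous elements is of class $\mathcal K_{\mathcal P}$.*

*(b) If the elements are convex and have at most $k$ variables, then (1) is of class $\mathcal K_k$ and (2) is of class $\mathcal K_{2k}$.*

**Proof.** Mollification preserves convexity and introduces no new variables into an element. This proves (a) and the first part of (b). For (2), mollify the elements and approximate each maximum by $\mu^{-1}\log\sum_i e^{\mu f_i}$, with $\mu\to\infty$. The Hessian of this function is

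$$\sum_ip_i\nabla^2f_i+\frac\mu2\sum_{i,j}p_ip_j(\nabla f_i-\nabla f_j)(\nabla f_i-\nabla f_j)^T,\qquad p_i=\frac{e^{\mu f_i}}{\sum_je^{\mu f_j}},$$

and it belongs to $\mathcal K_{2k}$. □

The next lemma is the reason why a reconstructed matrix can replace $M$.

**Lemma 2** *Let $F$ be of class $\mathcal K$ with minimum $F^*$. Let $H,M\succ0$ and $H\sqsubseteq M$. Let $\xi$ be an integrable random vector whose distribution is orthogonally invariant. If*

$$\mathsf E\,F(x+M^{1/2}\xi)\le F^*+\Delta,\tag{7}$$

*then*

$$F\le F^*+2\Delta\quad\text{on}\quad x+(\mathsf E|\xi_1|)H^{1/2}\mathcal B.\tag{8}$$

**Proof.** Let $u$ and $v$ be uniform on the unit sphere and in the unit ball, respectively. Put $C_\theta=(H+\theta(M-H))^{1/2}$ for $0\le\theta\le1$. If $G$ is a $C^2$ function with Hessians in $\mathcal K$, the divergence theorem gives

$$\begin{aligned}\frac d{d\theta}\mathsf E\,G(x+C_\theta u)&=\frac1n\,\mathsf E\operatorname{tr}\big(\dot C_\theta^T\nabla^2G(x+C_\theta v)C_\theta\big)\\&=\frac1{2n}\,\mathsf E\,\langle\nabla^2G(x+C_\theta v),M-H\rangle\ge0.\end{aligned}$$

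Integrate over $\theta$ and let $G$ tend to $F$. The resulting inequality holds for spheres of every radius, so conditioning on $\|\xi\|$ yields

$$\mathsf E\,F(x+H^{1/2}\xi)\le\mathsf E\,F(x+M^{1/2}\xi).\tag{9}$$

For a unit vector $e$, reweight the distribution of $\xi$ by $1+\operatorname{sign}(e^T\xi)$. This gives a probability distribution with mean $(\mathsf E|\xi_1|)e$. The weight is at most $2$ and $F-F^*\ge0$. By Jensen's inequality, (7) and (9), the bound in (8) holds on the boundary of the ellipsoid. Convexity extends it to the interior. □

**Lemma 3** *Let $M\succ0$ and $X=X(M)$.*

*(a) $X^{-1}\in\mathcal K$, and $Y\preceq nX$ whenever $Y\succeq0$ and $Y\sqsubseteq M$.*

*(b) $\log\det M\le\Phi(M)\le n\log\|M\|$. Moreover, $\Phi(cM)=\Phi(M)+n\log c$ for $c>0$, and $\Phi$ is nondecreasing with respect to $\preceq$.*

*(c) For every $s$, the matrix $M^+$ in (6) satisfies*

$$\Phi(M^+)\ge\Phi(M)-\log16+\log\Big(1+\frac{s^TX^{-1}s}{4n^2}\Big).\tag{10}$$

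**Proof.** (a) Suppose that $X^{-1}\notin\mathcal K$. By separation, some symmetric $P$ satisfies $\langle A,P\rangle\ge0$ on $\mathcal K$ and $\langle X^{-1},P\rangle<0$. For small $\theta>0$, the matrix $X-\theta P$ is feasible in (3) and has a larger determinant, which is impossible. Next, optimality gives $\langle X^{-1},Y-X\rangle\le0$ for every feasible $Y$. Thus $\operatorname{tr}(X^{-1}Y)\le n$, and so $Y\preceq nX$.

(b) The upper bound follows from $\operatorname{tr}X\le\operatorname{tr}M$ and the arithmetic–geometric mean inequality. The remaining statements are immediate from (3).

(c) The matrix $(1-1/n)^2X+ss^T/(4n^2)$ is feasible for $M^+$. Apply the determinant formula for a rank-one update and the inequality $(1-1/n)^{2n}\ge1/16$. □

These lemmas already give a structured version of John's theorem. It says that a sparse metric can make any level set polynomially well conditioned, however steep the function is.

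**Theorem 1** *Let $F$ be of class $\mathcal K$ with bounded level sets, and let $\Delta>0$. There are a point $x$ and a positive definite matrix $B\in\mathcal K$ such that*

$$x+B^{-1/2}\mathcal B\ \subset\ \{F\le F^*+\Delta\}\ \subset\ x+48n^{3/2}B^{-1/2}\mathcal B.$$

**Proof.** Let $K=\{F\le F^*+\Delta/2\}$. Among the nondegenerate ellipsoids $\mathcal E=x+M^{1/2}\mathcal B\subset K$, choose one for which $\Phi(M)$ differs from its supremum by less than $\log(17/16)$. Put $X=X(M)$.

For $z\in K$ and $s=z-x$, the ellipsoid defined by (6) lies in $(1-1/n)\mathcal E+(1/n)[x,z]\subset K$. By (10), we must have $s^TX^{-1}s<64n^2$. Hence $K\subset x+8nX^{1/2}\mathcal B$.

If $F(y)\le F^*+\Delta$ and $x^*$ is a minimizer, then both $x^*$ and $(y+x^*)/2$ lie in $K$. Therefore $y\in x+24nX^{1/2}\mathcal B$. Finally, apply Lemma 2 with $\xi$ uniform on the sphere, for which $\mathsf E|\xi_1|\ge\sqrt{2/(\pi n)}\ge1/(2\sqrt n)$. Both inclusions follow with $B=4nX^{-1}$. □

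We now turn to the algorithm.

**Lemma 4** *Let Assumption 1 hold with $L=R=1$, and let $F$ be of class $\mathcal K$. Then Algorithm 1 preserves (5). Whenever Step 3 is reached,*

$$x+M^{1/2}\mathcal B\subset\mathcal Z\subset(\delta/\varepsilon)\mathcal B.\tag{11}$$

**Proof.** We first deduce (11) from (5). The first inclusion holds because the unit ball of $\mathbb R^q$ lies in the cube. If $y\in\mathcal Z$, then $F(y)\le F^*+\delta\le F(0)+\delta$. Convexity gives $F(\varepsilon y/\delta)\le F(0)+\varepsilon$, which proves the second inclusion.

Property (5) holds in Step 0 with $V=I/\sqrt n$. Step 1 moves the center by at most $\zeta$ and adds $n$ columns of length at most $\zeta/n$. The maximum of $F$ on $\mathcal Z$ therefore grows by at most $2\zeta$. Steps 4 and 5 replace $\mathcal Z$ by $(\mathcal Z+z)/2$ and by $(1-1/n)\mathcal Z+(1/n)[x,z]$, respectively, and convexity justifies the new values of $\alpha$. It remains to justify Step 6.

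*A ball of low values.* Let $v_j$ be the columns of $V$. By (11), $\sum_j\|v_j\|\le\sum_j\|v_j\|_1\le n\delta/\varepsilon$. For a standard Gaussian vector $\gamma\in\mathbb R^q$, it follows that

$$\mathsf E\operatorname{dist}(x+V\gamma/t,\mathcal Z)\le\sum_j\|v_j\|\,\mathsf E(|\gamma_j|/t-1)_+\le\frac{n\delta}\varepsilon e^{-t^2/2}=\frac\delta2.$$

Thus $\mathsf E\,F(x+M^{1/2}\xi)\le\alpha+\delta/2$ when $\xi$ is Gaussian with covariance $t^{-2}I$. By (11), the same bound holds when $\xi$ is uniform on the sphere. For at least one of these choices, $\mathsf E|\xi_1|\ge1/\kappa$.

Put $\varphi(w)=F(x+Cw)$. Since $\alpha-F^*\le\delta$, Lemma 2 gives $\varphi\le\alpha+2\delta$ on $\kappa^{-1}\mathcal B$. Since $\varphi(0)\le\alpha$, we obtain $\varphi\le\alpha+\delta/4$ on $2r\mathcal B$. Consequently, for every $u\in\mathbb R^n$,

$$\varphi\le\frac{\varphi(u)+\alpha}2+\frac\delta8\quad\text{on}\quad\frac u2+r\mathcal B.\tag{12}$$

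*Success of a search.* Suppose that all points of a ball $w^*+r\mathcal B$, with $\|w^*\|\le D/2$, satisfy the conditions of a search. At each unsuccessful step, $d^T(w'-w)<0$ for all $w'$ in this ball. Hence $d\ne0$ and $d^T(w-w^*)\ge r\|d\|$.

The exact step therefore decreases $\|w-w^*\|^2$ by at least $r^2$. By induction, $\|w-w^*\|\le D/2$, so rounding increases the square by at most $r^2/2$. There can be at most $D^2/(2r^2)<N$ unsuccessful steps, and the search succeeds.

*The bound update.* Let $u^*$ minimize $\varphi$. If $\|u^*\|\ge D$, set $u=Du^*/\|u^*\|$. Then $\varphi(u)\le\alpha$ by convexity, and one of the vectors in Step 5 satisfies

$$a^Tu\ge\frac{\|u\|}{2\sqrt n}=4\sigma.\tag{13}$$

On $u/2+r\mathcal B$ we then have $a^Tw\ge\sigma$ and, by (12), $\varphi\le\alpha+\delta/8$. The corresponding search succeeds.

If $\|u^*\|<D$ and $F^*\le\alpha-\delta/2$, then (12) with $u=u^*$ gives a ball on which $\varphi\le\alpha-\delta/8$. The search in Step 4 succeeds. Step 6 is thus reached only if $F^*>\alpha-\delta/2$. □

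**Theorem 2** *Let Assumption 1 hold with $L=R=1$, and let $F$ be of class $\mathcal K$. Algorithm 1 outputs a point with $F(x)\le F^*+\varepsilon$ after $O(n\ell)$ iterations and*

$$O\big(\omega n^5\ell\min(n,\ell)\big)$$

*evaluations. Only $O(\ell)$ iterations are descents. Throughout the run, $\|x\|$, $\|M\|$, $|\alpha|$ and $|\beta|$ are at most $e^{O(\ell)}$. All constants are absolute.*

**Proof.** The output is correct by (5). At each visit to Step 3, consider

$$\Psi=\Phi(M)-30n\log(\delta/\varepsilon).$$

Rounding does not decrease $\Phi$, and it increases the gap by at most $4\zeta\le\delta/(100n)$.

In an expansion, $s=Cw$ with $\|w\|\ge\sigma$. By (4),

$$s^TX(M)^{-1}s\ge\sigma^2/\omega=10^4n^2.$$

By (10), $\Phi$ increases by at least $\log(2501/16)>5$. The gap is multiplied by at most $1+1/(7n)$. Hence $\Psi$ increases by at least $5-30/7>1/2$.

In a descent or a bound update, $\Phi$ decreases by at most $n\log4$, and the gap is multiplied by at most $15/16+1/200<1-1/18$. Hence $\Psi$ increases by at least $n(30/18-\log4)>n/4$.

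Initially, $\Psi\ge-n\log n-30n\log(3/\varepsilon)=-O(n\ell)$. On the other hand, (11) and Lemma 3(b) give

$$\Psi\le-28n\log(\delta/\varepsilon)\le0.$$

This proves both iteration bounds. It also shows that $\delta/\varepsilon\le e^{O(\ell)}$, and the bounds on the data follow from (5), (11) and $|F^*|\le2$. Each iteration makes at most $2n+1$ searches, each with at most $N=O(\omega n^3\min(n,\ell))$ evaluations. □

It remains to produce admissible matrices from little data.

**Theorem 3** *Let $F$ satisfy Assumption 1 and have the form (1), with continuous, possibly nonconvex, elements. Let the pattern $\mathcal P$ be known. A deterministic method finds a point with $F(x)\le F^*+\varepsilon$ using $O(n^5\ell\min(n,\ell))$ evaluations and $O(|\mathcal P|\ell)$ bits.*

**Proof.** Take $\mathcal K=\mathcal K_{\mathcal P}$ and store only the entries of $M$ in $\mathcal P$. They determine $H=X(M)$, which is admissible with $\omega=1$. Steps 4 and 5 update these entries without reference to the others.

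Let $\eta=\zeta^2/(2n^3)$. In Step 1, round the stored entries to the nearest multiples of $\eta$, and add $n\eta$ to the diagonal. The resulting change of $M$ lies between $0$ and $2n\eta I=(\zeta/n)^2I$, as required. The numbers $\alpha',\beta'$ and the components of $x'$ can also be chosen as multiples of $\eta$. By Theorem 2, each of these numbers takes $O(\ell)$ bits.

During a search we additionally keep $w$ and two counters, which take $O(n\log n)$ bits. □

**Remark 2** For $|\mathcal P|=O(n)$, $L=R=1$ and $\varepsilon\le n^{-8}$, this memory is optimal. Consider the functions $\|x-c\|_1/\sqrt n$, where $c$ ranges over a grid in $[0,1/(4n)]^n$ with spacing $3\varepsilon\sqrt n$. They satisfy Assumption 1 and have disjoint sets of $\varepsilon$-minimizers. There are $e^{\Omega(n\ell)}$ of them, and the final state must distinguish them.

For the cone $\mathcal K_k$, exact entries are unnecessary. It is enough to know the small principal submatrices of $M$ up to a constant factor.

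**Theorem 4** *Let $F$ satisfy Assumption 1 and be of class $\mathcal K_k$, where $k$ is known. A deterministic method finds a point with $F(x)\le F^*+\varepsilon$ using $O(n^6\ell\min(n,\ell))$ evaluations and $O(kn\ell\log^4(n\ell))$ bits. In particular, these bounds hold for (1) and (2) with any number of convex elements, each having an unknown support of size at most $k$.*

**Proof.** Take $\omega=2n$. Round $x,\alpha,\beta$ as before, but let $M'=M$ in Step 1. Then

$$M=cA,\qquad A=I/n+\sum_jp_jp_j^T.$$

Here $c$ is the product of the factors $1/4$ and $(1-1/n)^2$ applied so far, and is determined by two counters. Each expansion adds one vector $p_j$. As long as the preceding metrics were admissible, the proof of Theorem 2 shows that there are at most $T=O(n\ell)$ such vectors, and that $c^{-1}$ and $\|p_j\|$ are at most $e^{O(\ell)}$. We show that the next metric can then be made admissible as well.

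*Compression.* Put $h=\lceil\log_2T\rceil$ and $\theta=1/(8h)$. Call a vector *sparse* if it has at most $k$ nonzero components. Every matrix $Y$ with $n$ rows can be replaced by a matrix $Y'$ with $J=O(\theta^{-2}k\log n)$ columns such that

$$(1-\theta)\|Y^Ty\|^2\le\|Y'^Ty\|^2\le(1+\theta)\|Y^Ty\|^2\quad\text{for all sparse }y.\tag{14}$$

Indeed, the vectors $Y^Ty$ lie in at most $n^k$ subspaces of dimension at most $k$. The singular values of a standard Gaussian $J\times k$ matrix differ from $\sqrt J$ by at most $\sqrt k+\nu$, except with probability at most $2e^{-\nu^2/2}$ [7, Theorem II.13]. Take $\nu^2=2\log(4n^k)$ and $J=\lceil9(\sqrt k+\nu)^2/\theta^2\rceil$. By a union bound, $Y'=YG/\sqrt J$ with Gaussian $G$ satisfies (14) with probability at least $1/2$. We fix a deterministic rule that selects a suitable $Y'$.

*Storage.* Store each new $p_j$ as a block of level zero. Whenever two blocks have the same level, concatenate them, compress the result by (14), and raise its level by one. At most $h+1$ blocks are kept, and each vector passes through at most $h$ compressions.

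Round each new block to multiples of a number $\eta$. All entries are at most $e^{O(\ell)}$, because (14) controls the row norms. At most $2T$ blocks are formed, and each rounding changes $\|Y^Ty\|^2$ by at most $e^{O(\ell)}\eta\|y\|^2$. Later compressions amplify this error by at most $(1+\theta)^h\le8/7$. A choice $\eta=e^{-O(\ell)}$ therefore keeps the total error below $\|y\|^2/(8n)$. The blocks occupy $O(hJn\ell)=O(kn\ell\log^4(n\ell))$ bits.

*Reconstruction.* Let $P$ be the sum of $YY^T$ over the stored blocks. Since $(1-\theta)^h\ge7/8$, every sparse $y$ satisfies

$$\tfrac78\,y^TAy\le y^T(I/n+P)y\le\tfrac87\,y^TAy.$$

Hence $\tilde M=\frac78c(I/n+P)$ satisfies $M/2\sqsubseteq\tilde M\sqsubseteq M$. Set $H=X(\tilde M)$. Then $H\sqsubseteq M$. Also $X(M)/2\sqsubseteq\tilde M$, so Lemma 3(a) gives $X(M)\preceq2nH$. Thus $H$ is admissible, and Theorem 2 gives the evaluation bound. The last statement follows from Lemma 1(b), with $2k$ in place of $k$ for (2). □

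## 4 Implementation details

The model of Section 2 does not charge for workspace between evaluations. In two cases the metric has an explicit form, and in real arithmetic the workspace is proportional to the size of a sparse Cholesky factor, which the method of [17] also stores.

First, enlarge $\mathcal P$ by the fill of a symbolic Cholesky factorization. Let $I_j=\{i>j:(i,j)\in\mathcal P\}$, and let $Z_S$ denote the matrix with columns $e_i$, $i\in S$. The maximum-determinant completion $\hat X$ of the stored entries satisfies $\hat X^{-1}=QQ^T$, where the $j$-th column of $Q$ is

$$\frac{e_j-Z_{I_j}M_{I_j}^{-1}m_j}{\sqrt{M_{jj}-m_j^TM_{I_j}^{-1}m_j}},\qquad m_j=Z_{I_j}^TMe_j;$$

see [12], [21]. Since $\hat X^{-1}\in\mathcal K_{\mathcal P}$, every $X$ feasible in (3) satisfies $\langle\hat X^{-1},X\rangle\le\langle\hat X^{-1},M\rangle=n$. Therefore $\det X\le\det\hat X$, and $\hat X=X(M)$. With $C=Q^{-T}$, one step of a search costs two sparse triangular solves.

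Second, suppose that the elements of (1) are convex and that their known supports cover all variables. Let $\mathcal K$ consist of the sums of positive semidefinite matrices supported on the sets $S_i$. No completion is then needed, since we can use the partitioned matrix

$$B=\sum_{i=1}^mZ_{S_i}M_{S_i}^{-1}Z_{S_i}^T,\qquad H=B^{-1}.$$

The inequality $B\succeq Z_{S_i}M_{S_i}^{-1}Z_{S_i}^T$ implies $H_{S_i}\preceq M_{S_i}$. Moreover, $\operatorname{tr}(BX(M))\le\sum_i|S_i|$. Thus $H$ is admissible with $\omega=\sum_i|S_i|$.

Finally, randomization saves almost a factor of $n$. In Step 5, use independent uniform vectors $a\in\{\pm1/\sqrt n\}^n$, stored one at a time. The directions enter the proof only through (13). By symmetry and the Paley–Zygmund inequality, each random direction satisfies (13) with probability at least $3/32$.

With $O(\log(n\ell/p))$ directions per iteration, all $O(n\ell)$ iterations are therefore valid with probability at least $1-p$. We stop the run if it exceeds its evaluation or memory budget. The bound of Theorem 3 becomes

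$$O\big(n^4\ell^2\log(n\ell/p)\big),$$

and that of Theorem 4 becomes $n$ times this quantity. The memory bounds are unchanged.

## 5 Consequences

The class $\mathcal K_2$ contains important functions that are not given as sums of small elements.

**Corollary 1** *Let $f$ be an integer-valued submodular function on the subsets of $\{1,\dots,n\}$. Suppose that $f(\emptyset)=0$ and $|f|\le W$, where $W\ge1$ is known, and put $\ell=\log(nW)$. A deterministic method finds a minimizer of $f$ using $O(n^8\ell)$ values of $f$, while keeping $O(n\ell\log^4(n\ell))$ bits between queries.*

**Proof.** We use standard properties of the Lovász extension $\hat f$ [16]. It is convex, it is submodular on $\mathbb R^n$, and its derivative along $(1,\dots,1)$ is constant. The Hessians of its mollifications therefore have nonpositive off-diagonal entries and zero row sums. Such matrices are nonnegative combinations of the matrices $(e_i-e_j)(e_i-e_j)^T$, so $\hat f$ is of class $\mathcal K_2$.

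Let $\bar x$ be the projection of $x$ onto $[0,1]^n$, and set $F(x)=\hat f(x)+3W\|x-\bar x\|_1$. This function is also of class $\mathcal K_2$. The subgradients of $\hat f$ have entries bounded by $2W$, so

$$F(x)\ge\hat f(\bar x)+W\|x-\bar x\|_1.$$

Hence $F^*=\min f$, and Assumption 1 holds with $\varepsilon=1/2$, $L=5W\sqrt n$ and $R=\sqrt n+2$.

The greedy formula evaluates $F$ and a subgradient from $n$ values of $f$, which take $O(n\ell)$ bits. Theorem 4 gives a point with $\hat f(\bar x)\le\min f+1/2$. The number $\hat f(\bar x)$ is an average of $f$ over the threshold sets of $\bar x$. By integrality, one of these at most $n+1$ sets is a minimizer. □

We close with the scope of the results.

- For convex partially separable functions with a known pattern, storage proportional to the pattern is compatible with polynomially many evaluations per digit of accuracy. This needs neither convex elements nor access to them.
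- For convex elements with boundedly many variables, polylogarithmically many stored vectors suffice, even if the interaction graph is complete and unknown.
- Unlike the convergence theorem of [17], our results need $F$ to be convex. Workspace is controlled only in the two explicit cases of Section 4.
- The powers of $n$ are large, and we have made no computational experiments. Whether the same memory permits a nearly linear number of evaluations is not settled here.
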